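\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\allowdisplaybreaks

\title{\LARGE\bf Exact Convergence Exponents of Fourier Series Trajectories
for Data Harvesting on a Prescribed Tour}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how closely Fourier series trajectories can approach the
straight-line tours of graph-based data harvesting. An agent moves at unit
speed on a closed planar curve with $\Gamma$ harmonics of one base frequency,
visits its targets once per lap in a prescribed order, and transfers data
instantaneously. Suppose that the best polygonal tour for this order has
$K\geq2$ corners. We prove that, as $\Gamma\to\infty$, the least attainable
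excess in steady-state delay is $(2-\sqrt3)^{(4+o(1))\Gamma/K}$, and that the
narrowest corridor in which the agent can follow the tour has width
$(\sqrt2-1)^{(4+o(1))\Gamma/K}$. Neither exponent depends on the lengths or
angles of the tour. The lower bounds cover all choices of Fourier coefficients,
hence all methods of optimizing them. Matching trajectories are constructed,
and the result is extended to teams of agents with disjoint target sets.
\end{abstract}

\section{Introduction}

Mobile agents are a standard means of moving data out of sensor networks that
are too sparse to relay it. In the \emph{data harvesting} problem, the agents
pick up data at stationary targets and carry it to a base, and their routes are
designed to keep delays small.

One approach works on a graph. It selects a sequence of visits and joins
consecutive sites by straight segments, as in the Path Splitter Heuristic (PSH)
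of \cite{MP}. Another restricts the agents to a finite-dimensional family of
curves and adjusts the parameters by a gradient method \cite{LC},\cite{KC}.
Khazaeni and Cassandras \cite{KC} use ellipses and closed Fourier curves
traversed at unit speed. They argue that a sufficiently rich family reaches any
desired accuracy, note that obstacles can be accommodated, and compare their
solutions numerically with PSH. This leaves a quantitative question: how many
harmonics does a given accuracy require?

Fourier approximation in a fixed time variable converges only algebraically in
the presence of corners. Corrections for the similar loss at the ends of a time
horizon are developed for optimal control in \cite{IMPB}. In \cite{KC},
however, the Fourier variable is not time. The agent moves at unit speed however
the curve is parameterized, so the parameterization is free. This freedom was
studied by Sendov \cite{Sendov} and Szabados \cite{Szabados} under the name of
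parametric approximation. They obtained errors $O(e^{-c\sqrt n})$ for graphs
such as that of $|x|$, using polynomial curves of degree $n$ with monotone
abscissa. Algorithms for passing a bandlimited curve through given points appear
in \cite{BR},\cite{ZS}. A geometric rate for polygons follows easily from the
Dolph--Chebyshev window \cite{Dolph}, as we recall in
Section~\ref{comparison}. Exact exponents are known for approximating piecewise
constant functions on \emph{fixed, separated} intervals \cite{Fuchs}. In our
problem the intervals touch, and their endpoints are among the unknowns. We are
not aware of an earlier exact exponent for either the length or the distance of
a freely parameterized trigonometric curve approximating a polygon.

In this paper, we find both exponents for every closed polygon that does not lie
on a line. We apply them to harvesting with a prescribed visiting sequence and
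the instantaneous transfers of the graph-based model. The first contribution is
a lower bound, which limits any improvement of the coefficient optimization in
\cite{KC} in this setting. The second is a construction with the same exponent.
The proofs borrow two ideas: taking subharmonic limits of several linear forms
at once, as Eremenko and Sodin \cite{ES} do in value distribution theory, and
transferring a one-interval solution by a polynomial map \cite{Totik}.

Section~\ref{formulation} defines the model and the two performance measures.
Section~\ref{rates} states the main theorem and reduces it to propositions
proved in the appendices. Section~\ref{examples} gives examples,
Section~\ref{comparison} compares the result with window smoothing, and
Section~\ref{conclusions} concludes.

\section{Problem Formulation}\label{formulation}

An agent repeats a cyclic sequence of $L$ visits in the plane. Visit $l$ takes
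place in a closed disk $\mathcal B_l$, the range of a target or of the base.
Radius zero is allowed. We assume that: $(\mathbf{A1})$ each target occurs once
in the sequence, the base occurs at least once, and consecutive disks are
disjoint; $(\mathbf{A2})$ target $i$ generates data at a constant rate
$\sigma_i>0$, and data are transferred completely and instantaneously at the
scheduled visits, and only then.

A \emph{trajectory with $\Gamma$ harmonics} is a curve
\begin{equation}\label{fourier}
s(\rho)=\mathbf a_0+\sum_{k=1}^{\Gamma}
(\mathbf a_k\cos k\rho+\mathbf b_k\sin k\rho),
\end{equation}
with $\mathbf a_k,\mathbf b_k\in\mathbb R^2$, together with marks
$\rho_1<\dots<\rho_L<\rho_{L+1}=\rho_1+2\pi$. This is the family of \cite{KC}
with a common base frequency for the two coordinates. The trajectory is
\emph{feasible} if $s(\rho_l)\in\mathcal B_l$ for all $l$. At unit speed, leg
$l$ takes time
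$T_l=\int_{\rho_l}^{\rho_{l+1}}\|s'\|\,d\rho$.

\subsection{Performance Measures}

\noindent\textbf{Delay:} Let $X_i$, $Z_i$, $Y_i$ be the amounts of data from
target $i$ held at the target, on board, and at the base. The data term of the
objective in \cite{KC} is $\sum_i(qX_i-(1-q)Y_i)$, with $q\in[0,1]$. Since
$X_i+Z_i+Y_i$ does not depend on the control, it is equivalent to use
$\sum_i(X_i+(1-q)Z_i)$. The steady-state time average of this quantity is
\[
J(s)=\sum_{l=1}^L\omega_lT_l,\qquad
\omega_l=\tfrac12\sum_i\sigma_i+(1-q)\sum_{i\in\mathcal Z_l}\sigma_i,
\]
where $\mathcal Z_l$ is the set of targets whose data are on board during leg
$l$. For $q=0$, $J/\sum_i\sigma_i$ is the mean delivery delay. We omit the
auxiliary idling and event excitation terms of \cite{KC}. Only $\omega_l>0$ is
used below, so the results also hold when $J$ is the length of the curve.

Without the restriction \eqref{fourier}, the optimal cost is
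\begin{equation}\label{polygon}
J^*=\min_{v_l\in\mathcal B_l}\sum_{l=1}^L\omega_l\|v_{l+1}-v_l\|.
\end{equation}
Fix a minimizer $(v_l)$ and call it the \emph{tour}. Let $u_l$ be the unit
vector from $v_l$ to $v_{l+1}$. A vertex is a \emph{corner} if $u_{l-1}$ and
$u_l$ are linearly independent. Thus straight passages and U-turns do not count
as corners. We assume that: $(\mathbf{A3})$ the tour does not lie on a line.
It then has $K\geq2$ corners, which divide it into $K$ \emph{runs} of collinear
legs. Let $e_j$ be a unit vector along run $j$, with $e_{j+K}=e_j$. Consecutive
vectors $e_j,e_{j+1}$ are independent.

\noindent\textbf{Deviation:} On a road network, the agent must also stay near
the tour. Let $D(s)$ be the least $\varepsilon$ such that, for every $l$,
$\|s(\rho_l)-v_l\|\leq\varepsilon$ and $s([\rho_l,\rho_{l+1}])$ lies within
$\varepsilon$ of the segment $[v_l,v_{l+1}]$.

\subsection{Optimization Problem}

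We study
\[
E_\Gamma=\inf_{s\text{ feasible}}J(s)-J^*,\qquad D_\Gamma=\inf_sD(s),
\]
where the infima are over trajectories with $\Gamma$ harmonics, including their
marks. The delay gap controls how well the velocity is aligned with the tour.

\begin{proposition}\label{align}
Every feasible trajectory satisfies
\begin{equation}\label{gap}
J(s)-J^*\geq\sum_l\omega_l\int_{\rho_l}^{\rho_{l+1}}
\big(\|s'\|-u_l\cdot s'\big)\,d\rho,
\end{equation}
with equality if $s(\rho_l)=v_l$ for all $l$.
\end{proposition}

\begin{proof}
The objective in \eqref{polygon} is differentiable at $(v_l)$. Its differential
is the linear form $(p_l)\mapsto\sum_l\omega_lu_l\cdot(p_{l+1}-p_l)$, which
equals $J^*$ at $(v_l)$. By first-order optimality, this form is at least $J^*$
on the convex set $\prod_l\mathcal B_l$. Take $p_l=s(\rho_l)$.
\end{proof}

\section{Optimal Convergence Rates}\label{rates}

\begin{theorem}\label{main}
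For any fixed instance satisfying $(\mathbf{A1})$--$(\mathbf{A3})$, whose tour
has $K$ corners,
\begin{align}
\lim_{\Gamma\to\infty}E_\Gamma^{1/\Gamma}&=(2-\sqrt3)^{4/K},\label{mainE}\\
\lim_{\Gamma\to\infty}D_\Gamma^{1/\Gamma}&=(\sqrt2-1)^{4/K}.\label{mainD}
\end{align}
Each rate is attained by trajectories with $s(\rho_l)=v_l$ for all $l$.
\end{theorem}

We treat the two statements together. Roughly, an error $\varepsilon$ allows a
velocity component of size $\varepsilon^{1-\kappa}\|s'\|^\kappa$ across the
current run, where $\kappa=0$ for deviation and $\kappa=\frac12$ for delay.
Table~\ref{constants} assigns to each case a rational function $\varphi$ and
constants $\tau,\Lambda$ with $\varphi(\Lambda)=\tau$. In both cases the limit
to be proved is $\Lambda^{-2/K}$.

\begin{table}[h]
\caption{The Two Cases}\label{constants}
\centering
\renewcommand{\arraystretch}{1.8}
\begin{tabular}{|l|c|c|c|c|}\hline
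Measure&$\kappa$&$\varphi(\xi)$&$\tau$&$\Lambda$\\\hline
Deviation&$0$&$\frac{(\xi-1)^2}{\xi}$&$4$&$(1+\sqrt2)^2$\\\hline
Delay&$\frac12$&$\frac{(\xi-1)^3}{\xi(\xi+1)}$&$6\sqrt3$&$(2+\sqrt3)^2$\\\hline
\end{tabular}
\end{table}

\subsection{Comparison Functions}

Let $P_m(t)$ be the sum of the $m$th powers of the roots of $\varphi(\xi)=t$,
counted with multiplicity. By Newton's identities, $P_m$ is a real polynomial of
degree at most $m$. It is a rescaled Chebyshev polynomial when $\kappa=0$.

\begin{proposition}\label{model}
In each case there is a continuous $G:\mathbb C\to\mathbb R$ with the following
properties.

$(i)$ $G$ is harmonic off $[-\tau,0]$, and $G(t)-\ln|t|\to0$ as $t\to\infty$.

$(ii)$ $G$ increases on $[0,\infty)$, $G(0)=0$, and $G(\tau)=\ln\Lambda$.

$(iii)$ $G(-t)\geq\kappa G(t)$ for $t\geq0$, with equality for $t\leq\tau$.

$(iv)$ $G(t)\geq G(-t)$ when $\re t\geq0$.

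$(v)$ $|P_m(t)|\leq3(|t|+4)^m$ on $\mathbb C$. For $0\leq t\leq\tau$,
\[
|P_m(t)-e^{mG(t)}|\leq2,\qquad|P_m(-t)|\leq3e^{\kappa mG(t)}.
\]

$(vi)$ Every compact subset of $[\tau,\infty)$ has a complex neighborhood on
which $|P_m(-t)|<|P_m(t)|$ for all large $m$.
\end{proposition}

\begin{proof}
See Appendix~\ref{appmodel}.
\end{proof}

\subsection{Lower Bound}

We first record the exponential size of the velocity, and of its components
across the runs, at complex values of $\rho$.

\begin{proposition}\label{limit}
Let $\gamma>0$. Suppose that $D_n<e^{-\gamma n}$ for infinitely many $n$ (case
$\kappa=0$), or that $E_n<e^{-\gamma n}$ for infinitely many $n$ (case
$\kappa=\frac12$). Then there are intervals $I_j=[a_j,a_{j+1}]$ of positive
length, with $a_{j+K}=a_j+2\pi$, and nonnegative subharmonic functions $U$,
$U_j$ on $\mathbb C$, such that for all $j\in\mathbb Z$,
\begin{gather}
U=\max(U_j,U_{j+1}),\qquad U(z)\leq\gamma+|\im z|,\label{U1}\\
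U_j\leq\kappa U\ \text{ on }I_j,\label{U2}\\
U(x_j)\geq\gamma\ \text{ for some }x_j\in I_j.\label{U3}
\end{gather}
\end{proposition}

\begin{proposition}\label{compare}
If such intervals and functions exist, then $\gamma\leq\frac2K\ln\Lambda$.
\end{proposition}

\begin{proof}
See Appendix~\ref{applower} for both propositions.
\end{proof}

The difficulty is that a trajectory may divide the parameter circle among its
runs in any way. We handle this by composing $G$ with a trigonometric product
that vanishes at the points $a_j$. The product is scaled so that its
\emph{smallest} extremal modulus is $\tau$. Because the inequality in $(iii)$
persists beyond $\tau$, the composition gives an upper bound for $U$ however
uneven the division is.

\subsection{Trajectory Construction}

For the upper bound, we give the runs equal parameter intervals. Put
$\theta=K\rho/2$ and
\[
\Theta_j=[j\pi-\tfrac\pi2,j\pi+\tfrac\pi2],\qquad
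g(\theta)=G(\tau|\cos\theta|).
\]
Degrees of trigonometric polynomials always refer to $\rho$. We first build a
velocity with the right directions, and then adjust it to the lengths and
orientations of the legs.

\begin{proposition}\label{velocity}
For each $\eta>0$ there is a constant $C$ such that, for all large $m$, there is
an $\mathbb R^2$-valued trigonometric polynomial $W$ of degree at most
$(1+\eta)mK/2$ which on each $\Theta_j$ has the form $W=Ae_j+r$, where
\begin{equation}\label{W}
\tfrac12e^{mg}\leq A\leq\tfrac32e^{mg},\qquad\|r\|\leq Ce^{\kappa mg}.
\end{equation}
\end{proposition}

\begin{proposition}\label{fit}
For each $\eta>0$ and all large $m$, there is a trajectory with at most
$(1+\eta)mK/2+O(m^{3/4})$ harmonics such that $s(\rho_l)=v_l$ for all $l$, and
such that $D(s)$ (case $\kappa=0$) or $J(s)-J^*$ (case $\kappa=\frac12$) is at
most $m^{O(1)}\Lambda^{-m}$.
\end{proposition}

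\begin{proof}
See Appendix~\ref{appupper} for both propositions.
\end{proof}

Theorem~\ref{main} now follows. By Propositions~\ref{limit} and~\ref{compare},
the lower limits in \eqref{mainE} and \eqref{mainD} are at least
$\Lambda^{-2/K}$. For the upper limits, apply Proposition~\ref{fit} with
$m=\lfloor2\Gamma/((1+2\eta)K)\rfloor$ and then let $\eta\to0$.

\begin{corollary}
Let $N$ agents serve disjoint target sets, each satisfying
$(\mathbf{A1})$--$(\mathbf{A3})$, with tours having $K_1,\dots,K_N$ corners.
Put $K=\sum_jK_j$. If the agents share a total of $\Gamma$ harmonics, their
least total delay gap is $(2-\sqrt3)^{(4+o(1))\Gamma/K}$. Allocating harmonics
in proportion to $K_j$ attains this rate.
\end{corollary}

\begin{proof}
The gaps add, and each is nonincreasing in the number of harmonics. Some agent
$j$ receives at most $\lfloor\Gamma K_j/K\rfloor$ harmonics, and every agent can
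be given that many. Apply \eqref{mainE}.
\end{proof}

\section{Examples}\label{examples}

By Theorem~\ref{main}, as $\varepsilon\to0$, the least numbers of harmonics
giving delay gap $\varepsilon$ and deviation $\varepsilon$ are asymptotic to
\[
\frac{K\ln(1/\varepsilon)}{4\ln(2+\sqrt3)}\quad\text{and}\quad
\frac{K\ln(1/\varepsilon)}{4\ln(1+\sqrt2)},
\]
respectively. A decimal digit of accuracy therefore costs, asymptotically,
$0.437$ harmonics per corner for delay and $0.653$ for deviation.

In Case I, the base is at the origin, the targets are at $(1,0)$ and $(0,1)$,
and all radii are zero. The agent returns to the base after each target, so
$L=4$ and $K=2$. The best delay gap is $(7-4\sqrt3)^{(1+o(1))\Gamma}$. For
deviation, a sequence with the optimal exponent can be written down. With
$\mathsf T_\Gamma$ the Chebyshev polynomial, take
\[
s(\rho)=\frac{\big(\mathsf T_\Gamma(1+2\cos\rho),\
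\mathsf T_\Gamma(1-2\cos\rho)\big)}{\mathsf T_\Gamma(3)}
\]
and place the marks at multiples of $\pi/2$. Then
$D(s)\leq\sqrt2/\mathsf T_\Gamma(3)\leq2\sqrt2\,(\sqrt2-1)^{2\Gamma}$.

In Case II, the tour is a rectangle, possibly with many targets along its sides.
The best delay gap is $(2-\sqrt3)^{(1+o(1))\Gamma}$ and the best deviation is
$(\sqrt2-1)^{(1+o(1))\Gamma}$. The number of targets, their arrival rates, and
the aspect ratio affect only the $o(1)$ terms.

\section{Comparison with a Window Based Construction}\label{comparison}

Suppose that every vertex is a corner. A natural way to smooth the tour is to
set
\[
s'(\rho)=\sum_{j=1}^K(v_{j+1}-v_j)\,k(\rho-2\pi j/K),
\]
where $k$ is a trigonometric polynomial of integral one that is small outside
$[-\pi/K,\pi/K]$. The classical choice is the Dolph--Chebyshev window
\cite{Dolph}, proportional to
$\mathsf T_{2\Gamma}\big(\cos(\rho/2)/\cos(\pi/2K)\big)$. Its side lobes give
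deviation at most $e^{-(c_K-o(1))\Gamma/K}$, where
\[
c_K=2K\operatorname{artanh}\sin\frac{\pi}{2K}.
\]
Here $c_3\approx3.296$, and $c_K$ decreases to $\pi$. The optimal constants in
Theorem~\ref{main} are $4\ln(1+\sqrt2)\approx3.525$ for deviation and
$4\ln(2+\sqrt3)\approx5.268$ for delay.

The improvement has two sources. First, a window suppresses each leg during all
the other legs. In the plane, the direction of one run is a combination of the
next two, and Appendix~\ref{appupper} uses this to cancel unwanted terms
exactly. Second, delay is only quadratic in a small heading error, so larger
transverse velocities are affordable in the middle of a run.

\section{Conclusions}\label{conclusions}

For a prescribed tour with instantaneous transfers, we have found the best
exponential rates of closed unit-speed Fourier trajectories in delay and in
deviation. Both depend on the tour only through its number of corners.

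The results concern a fixed tour as $\Gamma\to\infty$ and leave the
subexponential factors undetermined. They do not treat finite transfer rates,
curvature limits, or targets shared between agents. The family in \cite{KC}
also permits different base frequencies in the two coordinates. For a fixed
ratio $k/l$ of positive integers, a full period of such a curve has the form
\eqref{fourier} with $\max(k,l)\Gamma$ harmonics. Our lower bounds apply with
this number, but we do not claim that they are then sharp.

\begin{appendices}

\section{Comparison Functions}\label{appmodel}

\noindent\emph{Proof of Proposition~\ref{model}:} In both cases $\varphi$
increases from $0$ to $\infty$ on $[1,\infty)$. Let $\xi(t)\geq1$ be its
inverse. We continue $\xi$ analytically to $\mathbb C\setminus[-\tau,0]$ and set
$G=\ln|\xi|$, extended to the slit by continuity. Then $(ii)$ holds and
$G(\bar t)=G(t)$.

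\emph{1. The case $\kappa=0$.} The equation is $\xi+1/\xi=t+2$, and $G\geq0$ is
the Green function of the complement of $[-4,0]$. This gives $(i)$ and $(iii)$.
For $t\geq0$, the other root is $1/\xi(t)$. The roots at $-t$ have modulus one
if $t\leq4$. If $t\geq4$, they are $-b$ and $-1/b$ with $b+1/b=t-2$, so their
moduli are less than $\xi(t)$.

\emph{2. The case $\kappa=\frac12$.} The equation is
\[
\xi^3-(3+t)\xi^2+(3-t)\xi-1=0.
\]
Its roots have product one, and the roots at $-t$ are the reciprocals of those
at $t$. Since
\[
\varphi'(\xi)=\frac{(\xi-1)^2(\xi^2+4\xi+1)}{\xi^2(\xi+1)^2},
\]
multiple roots occur only at $t=0,\pm\tau$. On the real line, $\varphi$ is
positive exactly on $(1,\infty)$ and $(-1,0)$. On $(-1,0)$ it tends to $\infty$
at both ends and has minimum $\tau$, at $\sqrt3-2$. Hence, for $0<t<\tau$, the
other two roots are nonreal conjugates of modulus $\xi(t)^{-1/2}$. For
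$t\geq\tau$ they are $-a$ and $-b$, with $0<b\leq a<1$ and $ab\,\xi(t)=1$.
Consequently
\begin{equation}\label{roots}
\xi(t)^{1/2}\leq1/b<\xi(t)\qquad(t\geq\tau).
\end{equation}

In the upper half-plane the three roots are distinct analytic functions,
continuous up to the real line. This defines $\xi$ there, and we reflect across
$(0,\infty)$. As $t\to\infty$, the other two roots tend to $0$ and $-1$, so
$\xi$ is analytic for large $|t|$ and $\xi(t)/t\to1$. It follows that
$\xi(-t)=-1/b$ for $t>\tau$. This root is real and simple, so $\xi$ is also
analytic across $(-\infty,-\tau)$, proving $(i)$. At $-\tau$, the branch $\xi$
takes the double root. Its boundary values at $-t$, $0<t<\tau$, are therefore
the nonreal roots, of modulus $\xi(t)^{1/2}$. With \eqref{roots}, this proves
$(iii)$.

\emph{3. Both cases.} The function $G(t)-G(-t)$ is harmonic in the right
half-plane slit along $[0,\tau]$. It vanishes on the imaginary axis and at
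infinity, and equals $(1-\kappa)G\geq0$ on the slit. The minimum principle gives
$(iv)$. All roots have modulus at most $|t|+4$ by Cauchy's bound. This and the
moduli found above give $(v)$. Finally, for $t\geq\tau$, the simple root
$\xi(t)$ strictly exceeds in modulus every other root at $t$ and every root at
$-t$. By continuity, this holds with a uniform margin near any compact subset of
$[\tau,\infty)$, which gives $(vi)$. \hfill$\blacksquare$

\section{Lower Bound}\label{applower}

We use three standard facts about subharmonic functions on $\mathbb C$.

$(\mathbf{F1})$ A locally uniformly bounded sequence $V^n$ has a subsequence
converging in $L^1_{\rm loc}$ to a subharmonic function $V$. Along it,
$\limsup V^n(z_n)\leq V(z)$ whenever $z_n\to z$ \cite[Thm.~4.1.9]{Hormander}.

$(\mathbf{F2})$ Along this subsequence, $\int_IV^n\,dx\to\int_IV\,dx$ for every
compact real interval $I$. To see this, multiply the logarithmic potential of
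$dx|_I$ by a smooth cutoff equal to one near $I$. We obtain a continuous,
compactly supported $\psi$ with $\Delta\psi=dx|_I+\psi_0$, where $\psi_0$ is
smooth. By mollification, $\int_IV\,dx=\int\psi\,d(\Delta V)-\int\psi_0V$ for
every subharmonic $V$. Both terms pass to the limit, because the positive
measures $\Delta V^n$ converge weakly.

$(\mathbf{F3})$ If $x$ is real and $V(x)$ is finite, the averages of $V$ over
$[x,x+h]$ and over $[x-h,x]$ tend to $V(x)$ as $h\downarrow0$. Indeed, the
corresponding averages of $\ln|\cdot-\zeta|$ tend to $\ln|x-\zeta|$, are locally
bounded above, and are at least $\ln|x-\zeta|-\ln(4e)$. Apply dominated
convergence in the Riesz representation of $V$.

\medskip
\noindent\emph{Proof of Proposition~\ref{limit}:} Put
$\varepsilon=e^{-\gamma n}$ and choose trajectories $s_n$ with error less than
$\varepsilon$. Constants $c,C>0$ do not depend on $n$. The curves are uniformly
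bounded, because they stay near the tour or are feasible with bounded length.
Their Fourier coefficients are therefore bounded, and
\begin{equation}\label{growth}
\|s_n'(z)\|\leq Cn^2e^{n|\im z|}\qquad(z\in\mathbb C).
\end{equation}
Let $I_j^n$ be the parameter interval of run $j$. Let $f_j=e_j^\perp\cdot s_n'$,
where $e_j^\perp$ is a unit normal to $e_j$. Define the subharmonic functions
\[
U^n=\frac1n\ln^+\frac{\|s_n'\|}{\varepsilon},\qquad
U_j^n=\frac1n\ln^+\frac{|f_j|}{\varepsilon}.
\]
Shift the parameter so that $I_1^n$ begins at zero. By \eqref{growth} and
$(\mathbf{F1})$, we may assume that these functions converge to $U,U_j\geq0$,
and that $I_j^n$ converges to an interval $I_j=[a_j,a_{j+1}]$, possibly a single
point. Independence of $e_j,e_{j+1}$ gives
\[
\max(|f_j|,|f_{j+1}|)\leq\|s_n'\|\leq C\max(|f_j|,|f_{j+1}|)
\]
on $\mathbb C$. Thus \eqref{U1} holds almost everywhere. It holds everywhere
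because a subharmonic function is the limit of its averages over small disks.

\emph{1. The transverse component is small on its own run.} Put
$p=1/(1-\kappa)$. We claim that
\begin{equation}\label{small}
\int_{I_j^n}|f_j|^p\|s_n'\|^{1-p}\,d\rho\leq Cn\varepsilon.
\end{equation}
If $\kappa=0$, the function $e_j^\perp\cdot s_n$ has oscillation at most
$2\varepsilon$ on $I_j^n$ and at most $2n+1$ intervals of monotonicity there.
This bounds its total variation. If $\kappa=\frac12$, then on any leg $l$ of the
run
\[
f_j^2=\|s_n'\|^2-(u_l\cdot s_n')^2\leq2\|s_n'\|\big(\|s_n'\|-u_l\cdot s_n'\big),
\]
and \eqref{gap} applies. This proves \eqref{small}.

Considering separately $|f_j|\leq\varepsilon$ and $|f_j|>\varepsilon$, we have
\[
e^{np(U_j^n-\kappa U^n)}\leq1+\varepsilon^{-1}|f_j|^p\|s_n'\|^{1-p}.
\]
Let $I$ be a compact interval in the interior of $I_j$. By \eqref{small} and
Jensen's inequality, the average of $U_j^n-\kappa U^n$ over $I$ is at most
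$O(n^{-1}\ln n)$. By $(\mathbf{F2})$, $\int_I(U_j-\kappa U)\,dx\leq0$. Since the
integrand is bounded, this extends to all subintervals of $I_j$. By
$(\mathbf{F3})$, \eqref{U2} holds on every $I_j$ of positive length, including
its endpoints.

\emph{2. It is large somewhere on the next run.} Let $l$ be a leg of run $j+1$,
and put $d_n=s_n(\rho_{l+1})-s_n(\rho_l)$. Then $\|d_n\|\geq c$ and
$d_n/\|d_n\|\to u_l$. For $\kappa=0$, this holds because $d_n\to v_{l+1}-v_l$.
For $\kappa=\frac12$, it holds because consecutive disks are disjoint and
$\|d_n\|-u_l\cdot d_n\leq C\varepsilon$ by \eqref{gap}. As
$e_j^\perp\cdot u_l\neq0$, we get $|f_j|\geq c$ at some point of $I_{j+1}^n$.
By $(\mathbf{F1})$, $U_j(x_{j+1})\geq\gamma$ for some $x_{j+1}\in I_{j+1}$.
This proves \eqref{U3}.

\emph{3. No interval collapses.} If $I_j$ has positive length, then
$U_j\leq\kappa\gamma<\gamma$ on $I_j$. Hence $x_{j+1}\neq a_{j+1}$, and
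$I_{j+1}$ also has positive length. The lengths over one period sum to $2\pi$,
so all are positive. \hfill$\blacksquare$

\medskip
\noindent\emph{Proof of Proposition~\ref{compare}:}

\emph{1. A map adapted to the intervals.} Let
\[
t(z)=c\prod_{j=1}^K\sin\frac{z-a_j}{2},
\]
with $c>0$ chosen so that $\min_j\max_{I_j}|t|=\tau$. The function $t^2$ is a
trigonometric polynomial of degree $K$. It takes each value in $(0,\tau^2)$ at
least twice on each $I_j$, which accounts for all $2K$ complex solutions per
period. Since $t^2$ is an open map, $t(z)\notin[-\tau,\tau]$ for nonreal $z$.

Let $t_j=\pm t$, with the sign that is positive inside $I_j$, and put
\[
G_j(z)=\tfrac2K\,G(t_j(z)).
\]
Then $t_{j+1}=-t_j$ and $G_{j+1}=G_{j-1}$. By Proposition~\ref{model}$(i)$,
$G_j$ is harmonic off the real line and near each interior point of $I_j$.
Moreover,
\begin{equation}\label{Ggrowth}
G_j(z)=|\im z|+O(1).
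\end{equation}

\emph{2. A cover of the plane.} Let $\vartheta$ be a continuous branch of
$-\arg t$ in the upper half-plane. Its boundary values are constant inside each
$I_j$ and increase by $\pi$ at each zero of $t$. Add a constant so that
$\vartheta=j\pi$ inside $I_j$, and set $\vartheta(\bar z)=\vartheta(z)$. Then
$\vartheta$ is continuous except at the points $a_j$, and its limit values at
$a_{j+1}$ lie in $[j\pi,(j+1)\pi]$. The sets
\[
\Omega_j=\{(j-\tfrac12)\pi<\vartheta<(j+\tfrac32)\pi\}\cup\{a_{j+1}\}
\]
are therefore open and cover $\mathbb C$. Only consecutive sets meet. On
$\Omega_{j-1}\cap\Omega_j$, which contains the interior of $I_j$, we have
$|\vartheta-j\pi|<\pi/2$. Hence $\re t_j>0$ there, and $G_j\geq G_{j+1}$ by
Proposition~\ref{model}$(iv)$.

\emph{3. Gluing.} On $\Omega_j$ define
\[
w=\max(U_j-G_{j+1},\ U_{j+1}-G_j).
\]
On $\Omega_{j-1}\cap\Omega_j$, the term $U_j-G_j$ is at most $U_j-G_{j+1}$. It
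can thus be inserted into the maximum defining $w$ on either set. By
\eqref{U1}, both definitions then become
\begin{equation}\label{overlap}
w=\max(U_j-G_{j+1},\ U-G_j).
\end{equation}
So $w$ is a well-defined upper semicontinuous function on $\mathbb C$. It is
subharmonic off the real line, and bounded above by \eqref{U1} and
\eqref{Ggrowth}. At $a_{j+1}$, \eqref{U1} and \eqref{U2} give $U\leq\kappa U$.
Hence $U=0$ and $w=0$ at these points.

\emph{4. Maximum principle.} Suppose that $b=\sup w>0$, and choose
$b'\in(\kappa b,b)$. Inside $I_j$, \eqref{U2},
Proposition~\ref{model}$(iii)$, and \eqref{overlap} give
\[
U_j-G_{j+1}\leq\kappa(U-G_j)\leq\kappa b<b'.
\]
By upper semicontinuity, near any such point $\max(w,b')=\max(U-G_j,b')$, which
is subharmonic. Near each $a_j$, $\max(w,b')=b'$. Thus $\max(w,b')$ is
subharmonic and bounded above on all of $\mathbb C$, so it is constant. Its
value is $b'$, which contradicts $b>b'$. Therefore $w\leq0$.

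Choose $j$ with $\max_{I_j}t_j=\tau$. The point $x_j$ is interior to $I_j$,
since $U$ vanishes at the endpoints. By \eqref{U3}, \eqref{overlap}, and
Proposition~\ref{model}$(ii)$,
\[
\gamma\leq U(x_j)\leq G_j(x_j)\leq\tfrac2KG(\tau)=\tfrac2K\ln\Lambda.
\]
\hfill$\blacksquare$

\section{Trajectory Construction}\label{appupper}

Constants in this appendix may depend on the instance and on $\eta$, but not on
$m$.

\medskip
\noindent\emph{Proof of Proposition~\ref{velocity}:} Put $H=(\ln15)/\eta$ and
work in the strip $|\im\theta|\leq H$. Let
\[
\Phi_j(\theta)=P_m(\tau\cos(\theta-j\pi)),\qquad\Phi_{j+2}=\Phi_j.
\]
On the line $\re\theta=j\pi$, the argument of $P_m$ lies in
$[\tau,\tau\cosh H]$. By Proposition~\ref{model}$(vi)$, there is
$\delta\in(0,\pi/4)$ such that, for large $m$,
\begin{equation}\label{dominate}
|\Phi_{j\pm1}|<|\Phi_j|\quad\text{when }|\re\theta-j\pi|\leq2\delta.
\end{equation}
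Within the strip define the rectangles
\begin{align*}
R_j&=\{|\re\theta-j\pi|\leq\pi-\delta\},\\
S_j^\pm&=\{\pi+\delta\leq\pm(\re\theta-j\pi)\leq\pi+2\delta\}.
\end{align*}
Note that $S_j^\pm\subset R_{j\pm1}\cap R_{j\pm2}$. Fix a smooth
$\chi:\mathbb R\to[0,1]$, equal to one on $[-\pi-\delta,\pi+\delta]$ and zero
outside $[-\pi-2\delta,\pi+2\delta]$. Put $\chi_j(\theta)=\chi(\re\theta-j\pi)$.
We seek bounded functions $b_j$ for which
\begin{equation}\label{ansatz}
\widetilde W=\sum_{j\in\mathbb Z}\chi_jb_j\Phi_je_j
\end{equation}
is holomorphic. All families indexed by $j$ will obey the periodicity rule
$b_{j+K}(\theta+K\pi)=b_j(\theta)$, so $\widetilde W$ has period $K\pi$.

\emph{1. Moving the cutoff errors to other runs.} Write
$e_j=\alpha_j^\pm e_{j\pm2}+\beta_j^\pm e_{j\pm1}$. On $S_j^\pm$,
\[
\Phi_je_j=\alpha_j^\pm\,\Phi_{j\pm2}e_{j\pm2}
+\beta_j^\pm\frac{\Phi_j}{\Phi_{j\pm1}}\,\Phi_{j\pm1}e_{j\pm1},
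\]
and the ratio has modulus less than one by \eqref{dominate}. Since
$\bar\partial\chi_j$ is supported in $S_j^+\cup S_j^-$, this substitution
defines a linear map $\mathcal L$ with
\begin{equation}\label{Lmap}
\sum_j(\bar\partial\chi_j)b_j\Phi_je_j=\sum_j(\mathcal Lb)_j\Phi_je_j.
\end{equation}
Its values lie in the Banach space of periodic families $\mu=(\mu_j)$ of bounded
measurable functions with $\mu_j=0$ off $R_j$, under the supremum norm. For some
$C_1>0$,
\[
\|\mathcal Lb\|\leq C_1\sup_j\sup_{S_j^+\cup S_j^-}|b_j|.
\]

\emph{2. Cancelling the errors.} For a polynomial $k$ with $k(0)=1$, define the
area integral
\[
(\mathcal C\mu)_j(\theta)=\frac1\pi\int_{R_j}
\frac{k(\theta-\zeta)}{\theta-\zeta}\,\mu_j(\zeta)\,d^2\zeta.
\]
This function is continuous, and $\bar\partial(\mathcal C\mu)_j=\mu_j$ in the
sense of distributions. If $\theta\in S_j^\pm$ and $\zeta\in R_j$, then
$z=\theta-\zeta$ lies in one of the two rectangles
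\[
2\delta\leq|\re z|\leq3\pi,\qquad|\im z|\leq2H.
\]
Their union with $\{0\}$ has connected complement. By Runge's theorem, we can
fix $k$ so small on them that $\|\mathcal L\mathcal C\|\leq\frac12$ for all
large $m$. For this $k$ there is $C_2>0$ with
$|(\mathcal C\mu)_j|\leq C_2\|\mu\|$ on the support of $\chi_j$ in the strip.

By Runge's theorem again, fix a polynomial $h$ with $|h-1|\leq\frac14$ on
$\Theta_0$ and $|h|\leq1/(8C_1C_2)$ on $S_0^+\cup S_0^-$. Let $\mathbf h$ be the
family $h(\theta-j\pi)$, and set
\[
\mu=-(\mathrm{Id}+\mathcal L\mathcal C)^{-1}\mathcal L\mathbf h,\qquad
b=\mathbf h+\mathcal C\mu.
\]
Then $\|\mu\|\leq1/(4C_2)$. So the functions $\chi_jb_j$ are bounded
independently of $m$, and $|b_j-1|\leq\frac12$ on $\Theta_j$. Also
$\mathcal Lb=-\mu$ and $\chi_j\bar\partial b_j=\mu_j$. By \eqref{Lmap},
$\bar\partial\widetilde W=0$. Hence $\widetilde W$ is holomorphic inside the
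strip and continuous up to its boundary.

\emph{3. Truncation.} By Proposition~\ref{model}$(v)$ and $\tau<11$, we have
$\|\widetilde W\|\leq C(15e^H)^m$ in the strip. The coefficient of
$e^{i\nu\theta}$, $\nu\in\frac2K\mathbb Z$, in its Fourier series is therefore
at most $C(15e^H)^me^{-|\nu|H}$ in norm. Deleting the terms with
$|\nu|>(1+\eta)m$ changes $\widetilde W$ on the real line by at most
$C'(15e^{-\eta H})^m=C'$. Let $W$ be the real part of the remaining sum. It has
the stated degree.

On $\Theta_j$, only the terms $j-1,j,j+1$ of \eqref{ansatz} are present, and
$\chi_j=1$. By Proposition~\ref{model}$(v)$, $\Phi_j=e^{mg}+O(1)$ and
$|\Phi_{j\pm1}|\leq3e^{\kappa mg}$ there. Since $g\geq0$, \eqref{W} holds with
$A=e^{mg}\re b_j$. \hfill$\blacksquare$

\medskip
\noindent\emph{Proof of Proposition~\ref{fit}:} Take $W$, $A$, $r$ from
Proposition~\ref{velocity}, and regard $\theta$ modulo $K\pi$.

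\emph{1. Marks and signs.} If run $j$ has $d$ legs, cut $\Theta_j$ at the points
$j\pi+i/\sqrt m$, $i=1,\dots,d-1$. This gives one arc $\mathcal A_l$ for each
leg, and the endpoints of these arcs are the marks. If $l$ is the $i$th leg of
run $j$, put $\theta_l=j\pi+(i-\frac12)/\sqrt m$. The arc $\mathcal A_l$
contains all points within $1/(2\sqrt m)$ of $\theta_l$. At those points
$g\geq\ln\Lambda-O(1/m)$, while $g\leq\ln\Lambda$ everywhere.

Give $\mathcal A_l$ the sign in $u_l=\pm e_j$. The number of sign changes around
the circle is even. The product of $\sin((\theta-\theta_*)/K)$ over the points
$\theta_*$ of sign change is therefore a trigonometric polynomial $Q$ of degree
at most $L/2$. After replacing $Q$ by $-Q$ if necessary,
\[
Qe_j=|Q|u_l\quad\text{on }\mathcal A_l.
\]
We have $|Q|\leq1$ everywhere and $|Q|\geq cm^{-L/2}$ within $1/(4\sqrt m)$ of
each $\theta_l$.

\emph{2. Localizing factors.} Let $\nu=\lceil m^{3/4}\rceil$ and $p=L+2$. Define
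\[
F_l(\theta)=\left(\frac{\sin(\nu(\theta-\theta_l)/K)}
{\nu\sin((\theta-\theta_l)/K)}\right)^{2p}+m^{-p/2}.
\]
This trigonometric polynomial has degree $O(m^{3/4})$ and lies between
$m^{-p/2}$ and $2$. It is at least $c$ within $1/\nu$ of $\theta_l$ and is
$O(m^{-p/2})$ off $\mathcal A_l$. With $m'=\lfloor\kappa m/2\rfloor$, also put
\[
B=P_{m'}(\tau\cos\theta)^2+P_{m'}(-\tau\cos\theta)^2.
\]
This has period $\pi$ in $\theta$ and degree at most $\kappa mK/2$. By
Proposition~\ref{model}$(v)$, $0\leq B\leq18e^{\kappa mg}$, and
$B\geq c\Lambda^{\kappa m}$ within $1/\nu$ of each $\theta_l$. (For $\kappa=0$,
simply $B=8$.)

Let $\Psi$ be either $\Lambda^{-m}A$ or $\Lambda^{-\kappa m}B$, and form the
$L\times L$ matrix
\[
\mathsf M_{kl}=\int_{\mathcal A_k}|Q|F_l\Psi\,d\rho.
\]
Its diagonal entries lie between $cm^{-L/2-3/4}$ and $C$. Its other entries are
$O(m^{-L/2-1})$. Thus $\mathsf M$ is $\mathrm{Id}+o(1)$ times its diagonal part.
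It follows that $\|\mathsf M^{-1}\|\leq m^{O(1)}$ and that, for large $m$,
$\mathsf M^{-1}$ maps a fixed positive vector to one with entries at least
$c>0$.

\emph{3. Meeting the vertices.} Using the first choice of $\Psi$, find
$F=\sum_l\lambda_lF_l$, with $c\leq\lambda_l\leq m^{O(1)}$, such that
$\alpha=\Lambda^{-m}|Q|FA$ satisfies
\[
\int_{\mathcal A_k}\alpha\,d\rho=\|v_{k+1}-v_k\|\quad\text{for all }k.
\]
By \eqref{W}, the integral of $\Lambda^{-m}QFW$ over $\mathcal A_k$ differs from
$v_{k+1}-v_k$ by at most $m^{O(1)}\Lambda^{(\kappa-1)m}$. Since $Q$ has constant
sign on each arc, the second choice of $\Psi$ gives vectors
$y_l\in\mathbb R^2$, of norm at most $m^{O(1)}$, such that
\[
V=\Lambda^{-m}Q\Big(FW+B\sum_lF_ly_l\Big)
\]
has integral exactly $v_{k+1}-v_k$ over every $\mathcal A_k$. In particular, $V$
has mean zero. It therefore has a primitive $s$ of the form \eqref{fourier},
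with $s(\rho_l)=v_l$ for all $l$ and with the stated degree.

\emph{4. The error.} On $\mathcal A_l$ we have $s'=\alpha u_l+\beta$, where
\begin{align*}
\alpha&\geq m^{-O(1)}\Lambda^{-m}|Q|\,e^{mg},\\
\|\beta\|&\leq m^{O(1)}\Lambda^{-m}|Q|\,e^{\kappa mg}.
\end{align*}
The point $v_l+u_l\int_{\rho_l}^\rho\alpha$ traverses the segment
$[v_l,v_{l+1}]$ monotonically, and $s(\rho)$ is within $\int\|\beta\|$ of it.
For $\kappa=0$, this gives $D(s)\leq m^{O(1)}\Lambda^{-m}$.

For $\kappa=\frac12$, use the inequality
\[
\|\alpha u+\beta\|-u\cdot(\alpha u+\beta)\leq4\|\beta\|^2/\alpha,
\]
valid for $\alpha>0$ and $\|u\|=1$. Indeed, the left side is at most
$\|\beta\|^2/\alpha$ if $\|\beta\|\leq\alpha/2$, and at most $2\|\beta\|$ in
every case. Except at the finitely many zeros of $Q$, the bounds above give
$\|\beta\|^2/\alpha\leq m^{O(1)}\Lambda^{-m}$. The equality case of
Proposition~\ref{align} now yields $J(s)-J^*\leq m^{O(1)}\Lambda^{-m}$.
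\hfill$\blacksquare$

\end{appendices}

\end{document}
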